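# When Does Information Gain Guarantee √T Regret? A Sharp Threshold for Bayesian Agents in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The RAFA framework of Liu et al. (2023) models a large language model (LLM) agent as a Bayesian learner in a discounted Markov decision process (MDP) without resets. It states a regret of order $\sqrt{HT}$ with $O(H)$ policy switches, where $H$ is the information gained in $T$ steps. We determine the best guarantee that depends on $H$ but not on the number of states. For finite MDPs with bounded rewards, $A\ge2$ actions, discount factor $\gamma$, and $1\le H\le T$, we find the worst-case Bayesian regret up to absolute constants. For fixed $A$ and $\gamma$, it is of order

$$
\sqrt{HT}\ \text{ if }A\gamma<1,\qquad \sqrt{HT\log(eT/H)}\ \text{ if }A\gamma=1,\qquad H^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}}\ \text{ if }A\gamma>1,
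$$

where $\alpha=\min\{1,\log(1/\gamma)/\log A\}$. The lower bound holds for every agent, even under the regularity assumption of RAFA. Hence, when $A\gamma\ge1$, the two RAFA guarantees that do not assume concentrability cannot hold uniformly over MDPs. The upper bound is attained by a variant of RAFA with a new bonus and a new switching condition. Without regularity, we also show that limiting the agent to $K\ge H$ expected switches among deterministic stationary policies adds a term of order $T(H/K)^\alpha$, up to logarithmic factors.

## 1 Introduction

An LLM that learns in context can be viewed as a Bayesian predictor of its environment. This view suggests measuring the difficulty of a task by how much the LLM has left to learn. Such a measure is attractive because states are strings of tokens, so any bound that counts states is vacuous.

Liu et al. (2023) develop this idea into the RAFA framework. The agent plans in the model predicted by the LLM, executes one action, and updates its policy whenever the posterior entropy has fallen by $\log2$. For two exploring variants, they state a regret of order $\sqrt{HT}$ under a regularity assumption, where $H$ is the expected entropy reduction. Neither the number of states nor any dimension enters these bounds. We ask what the best bound of this kind is.

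The answer depends on a race between branching and discounting. Suppose that a reward is hidden behind an unknown sequence of $h$ actions. An agent that ignores it loses about $\gamma^h$ at every step. An agent that guesses pays a constant per guess and learns only about $A^{-h}$ nats, so it needs $HA^h$ guesses to gain information $H$. Balancing $T\gamma^h$ against $HA^h$ gives a regret that grows faster than $\sqrt{HT}$ exactly when $A\gamma>1$.

Two obstacles separate this calculation from a sharp theorem. First, regret is measured at the states that the agent chooses to visit. A lower bound must therefore stop the agent from spending its time where knowledge is worthless. Second, a stale information bonus keeps paying for an experiment whose result is already known. An upper bound with few switches needs a bonus that remains justified as the posterior moves.

Our contributions concern finite MDPs with bounded rewards.

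**(a)** We determine the worst-case Bayesian regret up to absolute constants, simultaneously in $A$, $\gamma$, and $1\le H\le T$ (Theorem 4.1). With two actions, $\gamma=0.9$, and $H=1$, it grows as roughly $T^{0.87}$.

**(b)** We prove the lower bound on an MDP that satisfies the regularity assumption of RAFA. When $H$ is at least logarithmic in the other parameters, we also prove it for a prior supported on at most $e^H$ models (Theorem 4.4).

**(c)** We give an algorithm that attains the optimal rate without regularity (Theorem 4.3). Over general finite MDPs, its trade-off between regret and switches is optimal up to a factor $O(\log^3(eK/H))$. In particular, $O(H)$ switches can force linear regret (Theorem 4.5).

| Regime | Optimal regret | Added term with $K$ switches |
|---|---|---|
| $A\gamma<1$ | $\Theta(\sqrt{HT})$ | $\tilde\Theta(TH/K)$ |
| $A\gamma=1$ | $\Theta(\sqrt{HT\log(eT/H)})$ | $\tilde\Theta(TH/K)$ |
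| $A\gamma>1$ | $\Theta(H^{\alpha/(1+\alpha)}T^{1/(1+\alpha)})$ | $\tilde\Theta(T(H/K)^\alpha)$ |

*Table 1: Worst-case rates for fixed $A$ and $\gamma$, with $1\le H\le K\le T$.*

### 1.1 Literature

**Information-Theoretic Regret.** Russo and Van Roy (2016) bound regret by entropy and an information ratio. Lu and Van Roy (2019) and Hao and Lattimore (2022) treat episodic MDPs with tabular or linear structure. The latter also plan in the posterior mean MDP with an additive information bonus. Goo and Hong (2026) study the minimax optimality of episodic posterior sampling. Our rate balances an estimation term against a decision term, in the manner of Foster et al. (2021). We identify the decision term when the only structure is a finite action set and discounting.

**Learning without Resets.** Square-root regret is known for discounted tabular MDPs (Liu and Su, 2020; He et al., 2021; Zamir et al., 2026) and linear mixture MDPs (Zhou et al., 2021). Xu et al. (2024) analyze posterior sampling with random resampling times in tabular MDPs. For general environments, Lattimore et al. (2013) obtain a sample complexity nearly linear in the number of models, and Leike et al. (2016) prove asymptotic optimality. Our bound is independent of the number of states and depends on the number of models only through its logarithm.

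**Planning in Discounted Trees.** The closest earlier rates come from planning with a simulator. The exponent $\log(1/\gamma)/\log A$ appears in Hren and Munos (2008). Bubeck and Munos (2010) determine the simple regret of open-loop planning up to logarithms and find a transition at $A\gamma^2=1$. In their problem, exploration is free and restarts from the root. Charging for exploration changes both the exponent and the threshold. We also use two standard devices: hiding a reward in a tree (Krishnamurthy et al., 2016) and comparing a policy with uniformly random actions (Kearns et al., 1999).

**Rare Switching.** The entropy rule of RAFA extends the determinant rules of Abbasi-Yadkori et al. (2011) and Abbasi-Yadkori and Szepesvári (2015). Osband and Van Roy (2016) point out a difficulty in analyzing posterior sampling under such rules. Our bonus has the form of the reservation value of Weitzman (1979), which Xie et al. (2024) use in Bayesian optimization. Its role here is to make rare switching safe.

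### 1.2 Notations

We write $L=1/(1-\gamma)$ and $x_+=\max\{x,0\}$. Logarithms are natural. The total variation distance and the Kullback–Leibler divergence are $d_{\rm TV}$ and $d_{\rm KL}$. The symbols $c$ and $C$ denote positive absolute constants. The notation $\tilde\Theta$ hides powers of $\log(eT/H)$.

## 2 Bayesian Agents in Discounted MDPs

**Interaction Protocol.** A Bayesian MDP has a finite state space $\mathcal S$ of arbitrary size, actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, a discount factor $\gamma\in(0,1)$, and a known initial state. A parameter $\theta^\star$ is drawn from a prior $\mu_0$ on a finite set. Under parameter $\theta$, the pair $(s,a)$ produces a next state and reward $\xi_{(s,a)}=(s',r)\sim P_\theta(\cdot\mid s,a)$. Rewards lie in a finite subset of $[-1,1]$.

At step $t$, the agent uses the history $\mathcal D_t$ and its own randomness to choose a policy $\pi_t:\mathcal S\to\mathcal A$. It then executes $a_t=\pi_t(s_t)$. A *switch* is a step $1\le t<T$ with $\pi_t\ne\pi_{t-1}$. Agents know the prior and have unlimited computation. They can therefore simulate any posterior-aligned LLM, posterior sampler, or planner.

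**Value Function.** We write $V_\theta^\pi$ for the expected discounted return of $\pi$, and $V_\theta^\star$, $Q_\theta^\star$, $\pi^\star_\theta$ for the optimal values and an optimal policy. These values lie in $[-L,L]$. For a kernel $P$, let $(PV)(s,a)=\mathbb E_P[V(s')]$ and $(B_PV)(s,a)=\mathbb E_P[r+\gamma V(s')]$. At every state-action pair,

$$
|B_PV-B_{P'}V|\le 2\max_{r,s'}|r+\gamma V(s')|\cdot d_{\rm TV}(P,P').\tag{2.1}
$$

**Posterior, Entropy, and Information Gain.** Let $\mu_t$ be the posterior given $\mathcal D_t$, let $H_t$ be its entropy, and let $\bar P_t=\mathbb E_{\theta\sim\mu_t}[P_\theta]$. The kernel $\bar P_t$ is the prediction of a posterior-aligned LLM. The information gain of a query is

$$
I_t(s,a)=\mathbb E_{\theta\sim\mu_t}\bigl[d_{\rm KL}\bigl(P_\theta(\cdot\mid s,a)\,\|\,\bar P_t(\cdot\mid s,a)\bigr)\bigr].
$$

By the chain rule, the total information gain of an agent is

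$$
\mathcal I=\mathbb E[H_0-H_T]=\sum_{t<T}\mathbb E[I_t(s_t,a_t)]=\mathbb E\Bigl[\log\frac{\mu_T(\theta^\star)}{\mu_0(\theta^\star)}\Bigr].\tag{2.2}
$$

The next definition is the regularity assumption of Liu et al. (2023).

**Definition 2.1 (Regularity).** A Bayesian MDP is $\eta$-regular if $I_{t_1}(s,a)\le4\eta I_{t_2}(s,a)$ for all $(s,a)$, along every history, whenever $t_1<t_2$ and $H_{t_1}-H_{t_2}\le\log2$.

**Sample Efficiency.** We use the same Bayesian regret as RAFA,

$$
\mathfrak R(T)=\mathbb E\Bigl[\sum_{t<T}V^\star_{\theta^\star}(s_t)-V^{\pi_t}_{\theta^\star}(s_t)\Bigr].
$$

**Definition 2.2 (Worst-Case Regret).** Given $A$ and $\gamma$, let

$$
\mathfrak R^\star(T,H,K)=\sup_{\text{MDP}}\ \inf_{\text{agent}}\ \mathfrak R(T).
$$

The supremum is over Bayesian MDPs in which every agent has $\mathcal I\le H$. The infimum is over agents that make at most $K$ switches in expectation. We omit $K$ when it is infinite.

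## 3 Algorithm

Algorithm 1 follows RAFA with an optimistic bonus, with changes to the bonus and the switching condition. Like the theoretical versions of RAFA, it needs access to the posterior. We make no claim about its computational cost.

> **Algorithm 1: Planning with a reservation bonus.**
>
> **Input:** a parameter $\lambda\ge1$. Set $t=0$. For epochs $k=0,1,\dots$, until $t=T$:
>
> 1. Set $t_k=t$ and $e_{k,\theta}(s,a)=d_{\rm TV}\bigl(P_\theta(\cdot\mid s,a),\bar P_{t_k}(\cdot\mid s,a)\bigr)$.
> 2. Let $b_k(s,a)$ be the least $b\ge0$ with $\mathbb E_{\theta\sim\mu_{t_k}}[(e_{k,\theta}(s,a)-b)_+]\le1/\lambda$.
> 3. Solve $V_k(s)=\max_a\{2Lb_k(s,a)+(B_{\bar P_{t_k}}V_k)(s,a)\}$, and let $\pi^k$ attain the maximum.
> 4. Repeatedly act with $\pi_t=\pi^k$, record the feedback, and increase $t$, until $d_{\rm KL}(\mu_t\|\mu_{t_k})>1/(4\lambda)$.

**Reservation Bonus (Line 2).** The bonus covers the model error except for an average excess of $1/\lambda$. A positive bonus is therefore supported by at least $1/\lambda$ of the posterior mass. It cannot rest on a few unlikely models that one observation would eliminate.

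**Switching Condition (Line 4).** The agent replans before that supporting mass can disappear. Until then, the stale bonus is bounded in terms of the current information gain. This property replaces the regularity assumption.

## 4 Theoretical Analysis

Section 4.1 states the optimal rate. Sections 4.2–4.4 give the upper bound and the two lower bounds from which it follows.

### 4.1 The Optimal Rate

The rate is governed by the function

$$
\Phi(\lambda)=(1-\gamma)\sum_{h\ge0}\gamma^h\min\{1,A^{h+1}/\lambda\},\qquad\lambda>0.
$$

It is continuous, nonincreasing, and equal to $1$ on $(0,1]$. For $1\le H\le T$, there is thus a unique $\lambda^\star\in[1,T/H]$ with

$$
\lambda^\star H=T\,\Phi(\lambda^\star).\tag{4.1}
$$

**Theorem 4.1 (Optimal Regret).** For all $A\ge2$, $\gamma\in(0,1)$, and $1\le H\le T$,

$$
c\,LT\,\Phi(\lambda^\star)\le\mathfrak R^\star(T,H)\le C\,LT\,\Phi(\lambda^\star).
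$$

Moreover, for every finite $K\ge H$,

$$
c\,LT\Bigl[\Phi(\lambda^\star)+\frac{\Phi(K/H)}{\log^3(eK/H)}\Bigr]\le\mathfrak R^\star(T,H,K)\le C\,LT\bigl[\Phi(\lambda^\star)+\Phi(K/H)\bigr].
$$

**Corollary 4.2 (Threshold).** Fix $A$ and $\gamma$, and let $\alpha=\min\{1,\log(1/\gamma)/\log A\}$. For $1\le H\le T$, the quantity $\mathfrak R^\star(T,H)$ has the order given in Table 1. For $H\le K\le T$,

$$
\mathfrak R^\star(T,H,K)=\tilde\Theta\bigl(H^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}+T(H/K)^\alpha\bigr).
$$

The constants here may depend on $A$ and $\gamma$.

*Proof of Theorem 4.1 and Corollary 4.2.* See Appendix A.5. ∎

For fixed $A$ and $\gamma$, the number of switches needed for the optimal rate is therefore of the same order as the regret itself, up to logarithms.

### 4.2 Regret Bound of Algorithm 1

**Theorem 4.3 (Upper Bound).** In every Bayesian MDP and for every $\lambda\ge1$, Algorithm 1 makes at most $4\lambda\mathcal I$ switches in expectation and satisfies

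$$
\mathfrak R(T)\le161\,LT\,\Phi(\lambda)+L^3(92\lambda\mathcal I+8),
$$

where $\mathcal I$ is the algorithm's own information gain.

*Proof.* See Appendix A.2. ∎

The factor $L^3$ does not affect the optimal rate, because dividing $\lambda$ by $L$ increases $\Phi(\lambda)$ by at most a factor of four.

### 4.3 Lower Bound under Regularity

**Theorem 4.4 (Lower Bound).** Let $1\le H\le T$.

(i) There is a $1$-regular Bayesian MDP, with $H_0-H_t\le H$ along every history, in which every agent has $\mathfrak R(T)\ge cLT\Phi(\lambda^\star)$.

(ii) If $H\ge C\log(ATL)$, there is also a Bayesian MDP, not necessarily regular, whose prior is supported on at most $e^H$ parameters and in which every agent has $\mathfrak R(T)\ge cLT\Phi(\lambda^\star)$.

*Proof.* See Appendix A.3. ∎

**Consequence for RAFA.** Fix $A$ and $\gamma$ with $A\gamma\ge1$, take $H=1$, and use an exact planner. The two theorems in Section 5.4 of Liu et al. (2023), for the optimistic bonus and for posterior sampling, would give regret $O(\sqrt T)$ in the MDP of part (i). Every agent in fact has regret $\Omega(\sqrt{T\log T})$ there if $A\gamma=1$, and $\Omega(T^{1/(1+\alpha)})$ if $A\gamma>1$. The MDP depends on $T$, so the conclusion is that those theorems cannot hold with constants depending only on $\eta$, $A$, and $\gamma$.

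Random rewards are not the cause. In our MDP the reward is a coordinate of the next state. Paying it one step later gives a known deterministic reward function and multiplies the regret by $\gamma$.

The gap in their bonus proof is that it averages over $\theta^\star$ while holding fixed the optimal policy and its visitation measure, both of which depend on $\theta^\star$. Their sampling proof treats the visited state-action pairs in a similar way. Their theorem under concentrability contains an additional coefficient, and our result does not contradict it.

### 4.4 The Cost of Rare Switching

**Theorem 4.5 (Switching Lower Bound).** Let $1\le H\le K\le T/(64L)$. There is a Bayesian MDP with $H_0\le H$ in which every agent that makes at most $K$ switches in expectation has

$$
\mathfrak R(T)\ge c\,LT\,\frac{\Phi(K/H)}{\log^3(eK/H)}.
$$

*Proof.* See Appendix A.4. ∎

The entropy rule of RAFA fires at most $H_0/\log2\le2H$ times in this MDP. Taking $K=2H$ and $T\ge128LH$, every agent that switches only under that rule has regret $\Omega(LT)$, whatever its bonus or planner. Theorem 4.5 makes no claim of regularity.

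## 5 Conclusions

For bounded rewards and fixed $A$ and $\gamma$, information gain alone guarantees $\sqrt{HT}$ regret exactly when $A\gamma<1$. The regularity assumption does not improve the worst-case rate. Beyond this threshold, a square-root guarantee for LLM agents must use further structure of the environment. Our bounds match up to absolute constants when switching is unrestricted. The logarithmic gap in the switching term remains open.

## Appendix A: Main Proofs

### A.1 Properties of the Rate Function

**Lemma A.1.** The following hold for every $\lambda>0$.

(i) $\Phi(\lambda)\ge\min\{1,1/\lambda\}$, and $\Phi(\lambda/u)\le u\Phi(\lambda)$ for $u\ge1$.

(ii) $\Phi(\lambda/L)\le4\Phi(\lambda)$.

(iii) If $m$ is the number of integers $j\ge1$ with $A^j<\lambda$, then

$$
\Phi(\lambda)=\frac1{L\lambda}\sum_{h<m}\gamma^hA^{h+1}+\gamma^m.
$$

(iv) If $n\ge1$ is an integer and $m=\min\{j\ge1:A^{nj}\ge\lambda\}$, then

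$$
\Phi(\lambda)\le\sum_{j=1}^m\gamma^{n(j-1)}\min\{1,A^{nj}/\lambda\}.
$$

*Proof.* Parts (i) and (iii) follow from the definition.

For (ii), the case $L\le2$ follows from (i). Otherwise, shifting the summation index gives $\Phi(\lambda/A)\le\Phi(\lambda)/\gamma$. Apply this $\lceil\log_2L\rceil\le L$ times, and use monotonicity and $\gamma^L\ge1/4$.

For (iv), the terms with $n(j-1)\le h<nj$ have total weight at most $\gamma^{n(j-1)}$ and satisfy $A^{h+1}\le A^{nj}$. Use this for $j<m$. The remaining terms have total weight $\gamma^{n(m-1)}$. ∎

### A.2 Proof of Theorem 4.3

Write $\delta=1/\lambda$. In Steps 1–3, we fix a step $t$ in epoch $k$ and condition on $\mathcal D_t$.

**Step 1: Change of measure.** The switching condition gives

$$
\sum_\theta\bigl(\sqrt{\mu_t(\theta)}-\sqrt{\mu_{t_k}(\theta)}\bigr)^2\le d_{\rm KL}(\mu_t\|\mu_{t_k})\le\delta/4.
$$

Since $x\le2y+2(\sqrt x-\sqrt y)^2$ for $x,y\ge0$, every function $f$ of $\theta$ with values in $[0,1]$ satisfies

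$$
\mathbb E_{\mu_t}[f]\le2\mathbb E_{\mu_{t_k}}[f]+\delta/2,\qquad \mathbb E_{\mu_{t_k}}[f]\le2\mathbb E_{\mu_t}[f]+\delta/2.\tag{A.1}
$$

**Step 2: Optimism on average.** Let $W_\theta=V_\theta^\star-V_k$. The bonus is nonnegative, so $W_\theta\le2L$. For $a=\pi_\theta^\star(s)$, the Bellman equations and (2.1) give

$$
W_\theta(s)\le2L\,(e_{k,\theta}-b_k)_+(s,a)+\gamma(\bar P_{t_k}W_\theta)(s,a).
$$

Start from $s$ with kernel $\bar P_{t_k}$ and uniformly random actions, and let $u_h$ be the law of the state-action pair at time $h$. The corresponding law under $\pi_\theta^\star$ is at most $A^{h+1}u_h$. Iterating $m$ times yields

$$
W_\theta(s)_+\le2L\Bigl[\sum_{h<m}\gamma^hA^{h+1}\,\mathbb E_{u_h}[(e_{k,\theta}-b_k)_+]+\gamma^m\Bigr].
$$

The law $u_h$ does not depend on $\theta$. By the definition of $b_k$, the average of the bracket under $\mu_{t_k}$ is at most $\delta\sum_{h<m}\gamma^hA^{h+1}+\gamma^m$. By Lemma A.1(iii), we can choose $m$ so that this equals $\Phi(\lambda/L)$, which is at most $4\Phi(\lambda)$.

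Now apply (A.1) to $W_\theta(s_t)_+/(2L)$ and use $\delta\le\Phi(\lambda)$. We obtain

$$
\mathbb E[V^\star_{\theta^\star}(s_t)-V_k(s_t)\mid\mathcal D_t]\le17L\Phi(\lambda).\tag{A.2}
$$

**Step 3: Information pays for the bonus.** All quantities in this step are evaluated at $(s_t,a_t)$. Put

$$
v=\mathbb E_{\mu_t}[d_{\rm TV}(P_\theta,\bar P_t)^2],\qquad d_t=d_{\rm TV}(\bar P_{t_k},\bar P_t).
$$

Pinsker's inequality gives $v\le I_t/2$. By convexity, (A.1), and the Cauchy–Schwarz inequality,

$$
d_t\le\mathbb E_{\mu_{t_k}}[d_{\rm TV}(P_\theta,\bar P_t)]\le2\sqrt v+\delta/2\le\lambda I_t+\delta,
$$

where the last step uses $2\sqrt v\le2\lambda v+\delta/2$. The triangle inequality then gives

$$
\mathbb E_{\mu_t}[e_{k,\theta}^2]\le(3\sqrt v+\delta/2)^2\le9I_t+\delta^2/2.
$$

If $b_k>0$, its minimality implies $\mathbb E_{\mu_{t_k}}[(e_{k,\theta}-b_k)_+]=\delta$. Using (A.1) and $(e-b)_+\le e^2/(4b)$, we get

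$$
\delta/4\le\mathbb E_{\mu_t}[(e_{k,\theta}-b_k)_+]\le\frac{9I_t+\delta^2/2}{4b_k}.
$$

Thus $b_k\le9\lambda I_t+\delta/2$, which also holds if $b_k=0$. Altogether,

$$
b_k+d_t\le10\lambda I_t+3\delta/2.\tag{A.3}
$$

**Step 4: Number of epochs.** Set $t_k=T$ for epochs that do not begin before $T$. These are bounded stopping times, and $\theta^\star$ has law $\mu_{t_{k+1}}$ given $\mathcal D_{t_{k+1}}$. By (2.2),

$$
\sum_k\mathbb E[d_{\rm KL}(\mu_{t_{k+1}}\|\mu_{t_k})]=\sum_k\mathbb E\Bigl[\log\frac{\mu_{t_{k+1}}(\theta^\star)}{\mu_{t_k}(\theta^\star)}\Bigr]=\mathcal I.
$$

Each epoch after the first is triggered by a divergence above $\delta/4$. The expected number of such epochs, and hence of switches, is at most $4\lambda\mathcal I$.

**Step 5: Summation.** We telescope within epochs, as in the performance difference lemma of Liu et al. (2023). Let $U_k=V_k-V_{\theta^\star}^{\pi^k}$. Since $b_k\le1$, we have $|V_k|\le3L^2$, $|r+\gamma V_k|\le3L^2$, and $|U_k|\le4L^2$. The Bellman equations give

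$$
U_k(s_t)=\bigl(2Lb_k+B_{\bar P_{t_k}}V_k-B_{P_{\theta^\star}}V_k+\gamma P_{\theta^\star}U_k\bigr)(s_t,a_t).
$$

Both $V_k$ and $(s_t,a_t)$ are determined by $\mathcal D_t$. The conditional mean of $B_{P_{\theta^\star}}V_k$ is therefore $B_{\bar P_t}V_k$. With $k$ denoting the epoch of step $t$, (2.1) gives

$$
(1-\gamma)\mathbb E[U_k(s_t)]\le6L^2\,\mathbb E[b_k(s_t,a_t)+d_t]+\gamma\,\mathbb E[U_k(s_{t+1})-U_k(s_t)].
$$

The last differences sum to at most $8L^2$ per epoch. Combining (A.2), (A.3), and Step 4,

$$
\mathfrak R(T)\le17LT\Phi(\lambda)+L^3\bigl(92\lambda\mathcal I+9T/\lambda+8\bigr).
$$

If $\lambda\ge L^2$, Lemma A.1 gives $L^2/\lambda\le\Phi(\lambda/L^2)\le16\Phi(\lambda)$, and the theorem follows. If $\lambda<L^2$, then $\Phi(\lambda)\ge1/16$, and the trivial bound $\mathfrak R(T)\le2LT$ suffices. ∎

### A.3 Proof of Theorem 4.4

Let $n$ be the least positive integer with $\gamma^n\le1/2$. Put $g=\gamma^n$ and $\omega=\gamma^{n-1}(1-g)L$. Since $1-n/L\le\gamma^n\le e^{-n/L}$ and $\gamma^{n-1}>1/2$, we have

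$$
L/2\le n\le2L,\qquad\omega\ge L/4,\qquad g>1/4\ \text{ if }n\ge2.\tag{A.4}
$$

Set $\lambda=\lambda^\star$, $\sigma=1/200$, and $m=\min\{j\ge1:A^{nj}\ge\lambda\}$. For $1\le j\le m$, define

$$
\epsilon_j=\min\{1,A^{nj}/\lambda\},\qquad\rho=\sum_{j=1}^mg^{j-1}\epsilon_j,\qquad\tau_j=\frac{n\rho}{24}\,\mathbf 1\{j\ge n\}.
$$

These quantities satisfy

$$
\rho\ge\Phi(\lambda),\qquad\sum_{i\le j}\epsilon_i\le3\epsilon_j,\qquad\sum_jg^{j-1}\tau_j\le\rho/12,\qquad\tau_j\le1.\tag{A.5}
$$

The first inequality is Lemma A.1(iv). The second follows from geometric growth, and the third from $n2^{2-n}\le2$. For the fourth, $\epsilon_j\le2^{j+1-m}$ gives $\rho\le4m2^{-m}$. If $\tau_j>0$, then $n\le m$, so $n\rho\le4m^22^{-m}\le5$.

**Construction.** Actions are grouped into consecutive blocks of $n$, called *letters*. The all-zero letter is *blank*. The parameter consists of $T+1$ independent uniform *passwords* $w_1,\dots,w_{T+1}$, each of $m$ letters.

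The agent makes one *attempt* at each password, in order. An attempt ends after its $j$-th letter if any of the following holds:

1. $j=m$;
2. $j\le n$ and this letter is blank;
3. fewer than $j/3$ of the letters in the attempt are nonblank.

Each letter produces an *outcome* $y$ at its last step. A blank letter has $y=0$. For a nonblank $j$-th letter, let $\chi_j$ indicate that the first $j$ letters of the attempt agree with its password. Then $y\in\{-1,1\}$ is drawn with mean

$$
\sigma(4\epsilon_j\chi_j-3\epsilon_j-\tau_j)\in[-4\sigma,4\sigma].\tag{A.6}
$$

Such a letter also adds $\epsilon_j$ to a *meter*, which starts at zero. The MDP *closes* when an attempt ends with the meter above $\lambda H+1$, or when attempt $T+1$ ends. All later outcomes are zero and the meter stops. By (A.5), the meter never exceeds $\lambda H+4\le5\lambda H$.

The state records the attempt index, the actions in that attempt, the meter, and the latest outcome, which is initially zero. After closure, it records only the latest outcome and the position within a letter. The reward is the outcome stored in the next state. Each outcome is thus paid $n$ times, and a letter that starts now contributes $\omega y$ to the discounted return.

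Rules 2 and 3, together with the costs $\tau_j$, stop the agent from passing time cheaply inside a long attempt.

**Step 1: Information and regularity.** Fix a feasible history $\mathcal D$, and let $\Lambda_{\mathcal D}$ be the density of its posterior with respect to $\mu_0$. Expectations in this step are under $\mu_0$ unless stated otherwise. We have

$$
\Lambda_{\mathcal D}=\prod_i\frac{\ell_i(w_i)}{\mathbb E[\ell_i]},\qquad\ell_i=\prod_{j\in J_i}(1+\beta_{ij}\chi_j),
$$

where $J_i$ is the set of positions of completed nonblank letters in attempt $i$. By (A.6), $|\beta_{ij}|\le4\sigma\epsilon_j/(1-4\sigma)\le5\sigma\epsilon_j$. Hence

$$
|\ell_i-1|\le6\sigma\sum_{j\in J_i}\epsilon_j\chi_j\le0.09,\qquad\frac{\ell_i}{\mathbb E[\ell_i]}\in\Bigl[\frac56,\frac65\Bigr].\tag{A.7}
$$

By (A.5), $(\sum_{J_i}\epsilon_j\chi_j)^2\le6\sum_{J_i}\epsilon_j^2\chi_j$. Also, $\epsilon_j\mathbb E[\chi_j]=\epsilon_jA^{-nj}\le1/\lambda$. Therefore,

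$$
\operatorname{Var}\Bigl(\frac{\ell_i}{\mathbb E[\ell_i]}\Bigr)\le\frac{216\sigma^2}{0.91^2\lambda}\sum_{j\in J_i}\epsilon_j\le\frac1{10\lambda}\sum_{j\in J_i}\epsilon_j.
$$

Independence of the passwords and the bound on the meter give

$$
\mathbb E[\Lambda_{\mathcal D}^2]\le e^{H/2}.\tag{A.8}
$$

The prior is uniform, so Jensen's inequality yields

$$
H_0-H_t=d_{\rm KL}(\mu_t\|\mu_0)\le\log\mathbb E[\Lambda_{\mathcal D_t}^2]\le H/2.
$$

For regularity, fix any $(s,a)$. Unless it completes a nonblank letter of an attempt, $I_t(s,a)=0$ for every history. Otherwise, let $f(\theta)$ be the mean in (A.6). Then

$$
I_t(s,a)=\mathbb E_{\mu_t}[\psi(f)]-\psi(\mathbb E_{\mu_t}[f]),
$$

where $\psi(x)$ is the negative entropy of a random sign with mean $x$. On the relevant range, $\psi''(x)=1/(1-x^2)\in[1,2]$. It follows that

$$
\tfrac12\operatorname{Var}_{\mu_t}(f)\le I_t(s,a)\le\operatorname{Var}_{\mu_t}(f).
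$$

Since $f$ depends on one password, (A.7) places this variance within a factor $6/5$ of its prior value. Any two values of $I_t(s,a)$ thus differ by a factor of at most $2(6/5)^2<4$. The MDP is $1$-regular.

**Step 2: An uninformed letter loses.** Under any agent, the $j$-th letter of a password affects no observation before the $j$-th outcome of its attempt. Given everything the agent has seen and chosen before that outcome, $\chi_j=1$ therefore has probability at most $1/2$. By (A.6), a nonblank $j$-th letter has conditional mean outcome at most

$$
-\sigma(\epsilon_j+\tau_j).\tag{A.9}
$$

In particular, every outcome has nonpositive conditional mean. This also applies to the agent that follows a given agent until step $t$ and uses $\pi_t$ forever afterward. We can thus use (A.9) to bound the conditional mean of $V_{\theta^\star}^{\pi_t}(s_t)$.

**Step 3: Typing the password wins.** Consider an infinite sequence of independent uniform letters. Its first $n$ letters are all nonblank with probability at least $1-n2^{-n}\ge1/2$. Condition on this event.

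Let $S_j$ be three times the number of nonblank letters among the first $j$, minus $j$. Then $S_n\ge2$. Each later increment is $2$ with probability at least $1/2$, and is $-1$ otherwise. Hence $(2/3)^{S_j}$ is a supermartingale for $j\ge n$, and $S_j$ reaches $-1$ with probability at most $(2/3)^3<1/3$.

Unconditionally, rules 2 and 3 therefore never apply with probability at least $1/3$. A policy that types a fresh password reaches position $j$ and types a nonblank letter there with probability at least $1/6$. Suppose that it types blanks once the attempt ends. By (A.5), the expected return from its letters, measured at the start of the attempt, is at least

$$
\omega\sigma\sum_{j=1}^mg^{j-1}(\epsilon_j/6-\tau_j)\ge\omega\sigma\rho/12.\tag{A.10}
$$

**Step 4: Charging the agent.** Let

$$
R_t=\mathbb E[V^\star_{\theta^\star}(s_t)-V^{\pi_t}_{\theta^\star}(s_t)\mid\mathcal D_t,\pi_t]\ge0.
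$$

We bound $R_t$ by comparing $\pi_t$ with strategies that know $\theta^\star$. Payments from earlier outcomes cancel in each comparison.

First, suppose that $a_t$ is the first nonzero action in the $j$-th letter of an attempt. Playing zero forever produces only zero outcomes, whereas $\pi_t$ produces a nonblank letter. Step 2 gives $R_t\ge\omega\sigma(\epsilon_j+\tau_j)$. Let $Y$ be the meter at time $T$. Let $Z$ count the nonblank letters completed by then at positions $j\ge n$ of attempts. It follows that

$$
\mathfrak R(T)\ge\omega\sigma\,\mathbb E[Y+n\rho Z/24].\tag{A.11}
$$

Second, call a step *early* if it belongs to a letter at position $j\le\max\{1,n-1\}$ of an attempt and the meter is at most $\lambda H$.

- If $n=1$, an early step begins a fresh attempt. Steps 2 and 3 give $R_t\ge\omega\sigma\rho/12$.
- If $n\ge2$, follow $\pi_t$ to the end of the current letter. If the attempt continues, end it with a blank using rule 2. The meter is now at most $\lambda H+1$, and the attempt index was at most $T$, so a fresh attempt begins within $2n$ steps of $t$. Type its password. Steps 2 and 3 give $R_t\ge g^2\omega\sigma\rho/12\ge\omega\sigma\rho/192$.

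If $X$ is the number of early steps before $T$, we obtain

$$
\mathfrak R(T)\ge\omega\sigma\rho\,\mathbb E[X]/192.\tag{A.12}
$$

We claim that $Y\le\lambda H$ implies $T\le6(X+nZ)$. In this case the MDP does not close before $T$. Consider an attempt that begins exactly $j$ letters before time $T$. If $j=1$, all its steps are early. If $j\ge2$, rule 3 shows that it has completed at least $(j-1)/3\ge j/6$ nonblank letters. Each contributes at least $n$ to $X+nZ$, while the attempt occupies at most $jn$ steps. Summing over attempts proves the claim.

Adding (A.11) and (A.12) gives

$$
2\mathfrak R(T)\ge\omega\sigma\min\{\lambda H,\rho T/1152\}.
$$

By (4.1), (A.4), and (A.5), we have $\mathfrak R(T)\ge c_1LT\Phi(\lambda^\star)$ with $c_1=\sigma/9216$. This proves part (i).

**Step 5: A prior with few atoms.** We subsample the prior, in the spirit of soft covering (Cuff, 2016). Let $\Delta_\theta(s,a)=V_\theta^\star(s)-Q_\theta^\star(s,a)\in[0,2L]$. This gap vanishes after closure. For a prior $\nu$ and a feasible history $\mathcal D$ ending in state $s$, define

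$$
G_\nu(\mathcal D,a)=\mathbb E_{\theta\sim\nu}[\Lambda_{\mathcal D}(\theta)\Delta_\theta(s,a)].
$$

Fix an agent. The probability of $(\mathcal D,a)$ under $\theta$ equals $\Lambda_{\mathcal D}(\theta)$ times its marginal probability under $\mu_0$. Hence the expected gap at step $t$ under $\nu$ equals the expectation of $G_\nu(\mathcal D_t,a_t)$ under $\mu_0$.

The difference $V^\star_\theta-V^\pi_\theta$ is the expected discounted sum of gaps along $\pi$. Apply the preceding identity to the agents that freeze their policy at step $t$, for each $t<T$. If $G_\nu\ge G_{\mu_0}-\zeta$ at every feasible $(\mathcal D,a)$, we conclude that every agent satisfies

$$
\mathfrak R_\nu(T)\ge\mathfrak R_{\mu_0}(T)-LT\zeta,\tag{A.13}
$$

where the subscript denotes the prior.

Take $\zeta=c_1\Phi(\lambda^\star)/2\ge c_1/(2T)$. Let $\nu$ be the empirical distribution of $M=\lfloor e^H\rfloor$ independent draws from $\mu_0$. For independent copies of a nonnegative variable $F$, the sample mean falls below $\mathbb E[F]-\zeta$ with probability at most $\exp(-M\zeta^2/(2\mathbb E[F^2]))$ (Maurer, 2003). By (A.8), the required inequality fails at a given $(\mathcal D,a)$ with probability at most

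$$
\exp\bigl(-M\zeta^2/(8L^2e^{H/2})\bigr).
$$

The MDP closes within $T'=(T+1)mn$ steps, and each action has at most two possible observations. There are thus at most $(2A)^{T'}$ pairs to consider. Since $m\le1+\log_2T$ and $n\le2L$, the union bound is below one when $H\ge C\log(ATL)$. Fix a successful $\nu$. Part (ii) follows from (A.13) and part (i). ∎

### A.4 Proof of Theorem 4.5

Keep $n$ and $\omega$ from (A.4). Put $x=K/H\ge1$ and $m=\min\{j\ge1:A^j\ge x\}$. By Lemma A.1(iv) with block length one, there is $1\le h\le m$ with

$$
\gamma^{h-1}\min\{1,A^h/x\}\ge\Phi(x)/m.\tag{A.14}
$$

Define

$$
N=\min\{A^h-1,\lfloor x\rfloor\},\qquad p=\frac{10^{-4}}{x\log(ex)},\qquad J=\lceil256K/N\rceil.
$$

Then $h\le N\le K$, $N\ge\frac12\min\{A^h,x\}$, and $Np\le1/8$.

**Construction.** There are $J$ live *stages*, followed by a terminal stage. Fix $N$ *risky* words in $\mathcal A^h$. In each live stage, each risky word is independently a *prize* with probability $p$. These indicators form the parameter, so

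$$
H_0\le JNp\log(e/p)\le257Kp\log(e/p)\le H.
$$

A prize has outcome $1$, and any other risky word has outcome $-1$. All remaining words have outcome zero, as do all words in the terminal stage.

A *round* consists of $n-1$ idle steps, in which actions have no effect, followed by $h$ steps that type a word. Its outcome is paid at the last typing step and again at each idle step of the next round. All other rewards are zero. An idle state records the stage, the position, and the previous outcome. A typing state records only the stage and the typed prefix. A stationary policy therefore selects one word in each stage.

Call the first $n$ steps of each round *waiting steps*. Their number $T_0$ before time $T$ is at least $T/h$. After each round in a live stage, the stage advances independently with probability

$$
q=\frac{32Kn}{NT_0}\le\frac{64KL}{T}\le1.
$$

**Step 1: Regret at good steps.** Call a waiting step $t$ *good* if its stage is live, no prize has been typed in that stage, and fewer than $N/8$ switches have occurred in that stage up to and including $t$.

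Let $y^\star\ge0$ be the best outcome in the stage, and let $y_t$ be the outcome of the word selected by $\pi_t$. Typing the best word in this round and following $\pi_t$ afterward shows that

$$
V^\star_{\theta^\star}(s_t)-V^{\pi_t}_{\theta^\star}(s_t)\ge\omega\gamma^{h-1}(y^\star-y_t).
$$

We claim that $\mathbb E[y^\star-y_t\mid\mathcal D_t,\pi_0,\dots,\pi_t]\ge Np/4$ at every good step.

Suppose first that at least $N/2$ risky words are untried in the stage. These remain independent prizes with probability $p$. The conditional mean of $y^\star$ is then at least $1-(1-p)^{N/2}\ge Np/4$, and that of $y_t$ is nonpositive.

Suppose instead that more than $N/2$ risky words have been tried. With $k$ switches, at most $2k+1$ distinct words can be typed: one for each policy and one for each round containing a switch. If $1\le k<N/8$, this is less than $N/2$. Hence $k=0$, and $\pi_t$ repeats a risky word that has already failed. Then $y^\star-y_t\ge1$. This proves the claim.

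**Step 2: Many steps are good.** We bound the expected number of waiting steps that fail each condition.

- At most $T_0/n$ rounds precede any waiting step before $T$. By Markov's inequality, its stage is terminal with probability at most $qT_0/(nJ)\le1/8$.
- The stage index is independent of the parameter. The current stage thus contains a prize with probability at most $Np\le1/8$.
- The expected number of live stages that reach $\lceil N/8\rceil$ switches is at most $8K/N$. From that moment, such a stage lasts $1/q$ rounds in expectation, counting the current round. These stages account for at most $(8K/N)(n/q)=T_0/4$ failing waiting steps in expectation.

The expected number of good steps is therefore at least $T_0/2$. With (A.4) and (A.14), we get

$$
\mathfrak R(T)\ge\frac T{2h}\cdot\frac L4\cdot\gamma^{h-1}\frac{Np}4\ge\frac{cLT\Phi(x)}{m^2\log(ex)}.
$$

The theorem follows because $m\le2\log(ex)$. ∎

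### A.5 Proofs of Theorem 4.1 and Corollary 4.2

*Upper bound in Theorem 4.1.* Allow $K=\infty$. Put $\lambda_0=\min\{\lambda^\star,K/H\}$ and $\lambda=\lambda_0/(4L^2)$. Lemma A.1 gives $\Phi(\lambda)\le64\Phi(\lambda_0)$, and (4.1) gives $\lambda_0H\le T\Phi(\lambda_0)$.

If $\lambda<1$, then $\Phi(\lambda_0)\ge1/64$. Any fixed policy then has regret at most $2LT\le128LT\Phi(\lambda_0)$.

If $\lambda\ge1$, run Algorithm 1. By Theorem 4.3, it makes at most $4\lambda H\le K$ switches in expectation, and

$$
\mathfrak R(T)\le161LT\Phi(\lambda)+100L^3\lambda H\le CLT\Phi(\lambda_0).
$$

Finally, $\Phi(\lambda_0)=\max\{\Phi(\lambda^\star),\Phi(K/H)\}$, where $\Phi(\infty)=0$.

*Lower bound in Theorem 4.1.* Theorem 4.4(i) gives the term $\Phi(\lambda^\star)$. Theorem 4.5 gives the switching term when $K\le T/(64L)$. For larger $K$, Lemma A.1 and $\lambda^\star\le T/H$ give

$$
\Phi(K/H)\le256\,\Phi(T/H)\le256\,\Phi(\lambda^\star),
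$$

so the first term suffices. ∎

*Proof of Corollary 4.2.* For $\lambda\ge1$, the integer $m$ in Lemma A.1(iii) satisfies $A^m\le\lambda\le A^{m+1}$. Summing the geometric series with ratio $A\gamma$ gives, for fixed $A$ and $\gamma$,

$$
\Phi(\lambda)=\begin{cases}\Theta(1/\lambda),&A\gamma<1,\\ \Theta(\log(e\lambda)/\lambda),&A\gamma=1,\\ \Theta(\lambda^{-\alpha}),&A\gamma>1.\end{cases}
$$

By (4.1), $\lambda^\star$ is of order $\sqrt{T/H}$, $\sqrt{(T/H)\log(eT/H)}$, and $(T/H)^{1/(1+\alpha)}$ in the three cases. Substituting into Theorem 4.1 and using $T\Phi(\lambda^\star)=\lambda^\star H$ completes the proof. ∎
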